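# Superpositions of quantum channels with stationary environments: the optimal worst-case visibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle travelling along two paths experiences a superposition of two quantum channels. Chiribella and Kristjánsson showed that every such superposition has a Hamiltonian realisation, in which the environment travels together with the particle. Here we determine what remains possible when the environments stay in place. For systems of finite dimensions $d_A$ and $d_B$, every superposition can be realised with two stationary entangled environments, with both channels reproduced exactly and the interference terms multiplied by any visibility below $1/\min\{d_A,d_B\}$. This constant is optimal in the worst case. Full visibility is recovered by routing a part of the environment of dimension at most $\sqrt{d_A^2+d_B^2}$. When one channel is extreme, the visibility threshold of each superposition is determined by a semidefinite program. For general channels, no algorithm approximates it within any constant factor. For $N$ paths of dimension $d$, the worst-case threshold is of order $1/(d+\ln N)$, and classically correlated environments achieve this order.

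## I. Introduction

Two paths of a quantum particle interfere to the extent that the environment cannot tell them apart. When the particle has an internal degree of freedom, the interference therefore depends on more than the noisy channels acting on the individual paths [1–4]. Chiribella and Kristjánsson built on this freedom to formulate a Shannon theory in which messages travel along superpositions of trajectories [5].

Their structure theorem [5, Theorem 1] states that three conditions on a channel $\mathcal S$ are equivalent:

- $\mathcal S$ is a superposition of two channels $\mathcal A$ and $\mathcal B$.
- Its Kraus operators are direct sums $A_i\oplus B_i$ of Kraus operators of $\mathcal A$ and $\mathcal B$.
- It arises from two Hamiltonians that implement $\mathcal A$ and $\mathcal B$ by coupling the two paths to one and the same environment.

Closely related results were proved earlier by Åberg [2, 3].

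As noted in Ref. [5], the third condition has a physical drawback: the environment must be routed together with the particle. Spatially separated transmission lines instead have their own environments, which may be correlated but do not move. Independent environments are fully understood [3]. For correlated ones, Ref. [5] shows that a random-unitary channel can act on both paths without disturbing their coherence, while a pure erasure channel cannot. Later work has studied correlated random-unitary noise [6] and circuits built from vacuum-extended devices [7]. We know of no realisation theorem for arbitrary superpositions with stationary environments.

Such a theorem faces two difficulties. The first is that interference requires the record of the noise to end up in the same place, whichever path the particle takes. Probabilistic teleportation can move this record without communication [8]. The second difficulty is that the channel on each path must be correct on every run, including the runs where teleportation fails. Teleporting the input scrambles it on those runs. Teleporting the environment leaves the channel intact, but the environment can be quadratically larger than the input.

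This paper overcomes both difficulties. Theorem 1 strengthens the realisation statement of Ref. [5] by limiting the routed part of the environment, or removing it altogether. With no routing, the only price is a uniform reduction of the interference terms, and we find its exact worst-case value. The key step is an erasure lemma: the outputs of a channel of linear rank $D$ can be made independent of the input by an operation that acts as the identity with probability $1/D$.

The closest quantitative result comes from quantum games. Cooney, Junge, Palazuelos and Pérez-García found the largest gap between the one-way and entangled values of a rank-one game [9]. In the present language, and for equal dimensions $d$, it gives the factor $1/d$ for the interference term alone, with the channels on the two paths free to change. Theorem 1 reaches this factor while preserving both channels exactly. The additional constraint changes the nature of the problem. The optimisation in Ref. [9] admits an efficient constant-factor approximation, whereas the visibility threshold admits no computable one.

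Section II introduces the framework. Section III treats two paths, and Section IV treats any number of paths. Section V lists the questions left open. Proofs are given in the Appendices.

## II. Framework

### A. Superposition of channels

All Hilbert spaces are finite-dimensional, and we use the same letter for a system and its space. For linear maps, $\mathcal E\ge\mathcal F$ means that $\mathcal E-\mathcal F$ is completely positive. A channel is *constant* if it sends all states to the same state. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

A particle with $N$ available paths is described by $M_1\oplus\cdots\oplus M_N$. We write $\rho_{jk}$ for the blocks of an operator on this space.

**Definition 1.** A channel $\mathcal S$ on $M_1\oplus\cdots\oplus M_N$ is a *superposition* of the channels $\mathcal A^{(j)}$ on $M_j$ if $\mathcal S(\rho)=\mathcal A^{(j)}(\rho)$ whenever $\rho$ is supported in $M_j$.

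By [5, Lemma 1], the Kraus operators of a superposition are block diagonal, so that

$$\mathcal S(\rho)_{jk}=\sum_i A^{(j)}_i\rho_{jk}A_i^{(k)\dagger}.\tag{1}$$

For two paths we denote the systems by $A,B$ and the channels by $\mathcal A,\mathcal B$. We fix linearly independent Kraus operators $\{A_i\}$ and $\{B_j\}$, with Stinespring isometries

$$V_A=\sum_iA_i\otimes|i\rangle_{R_A},\qquad V_B=\sum_jB_j\otimes|j\rangle_{R_B}.$$

Every other Kraus representation is obtained from these by an isometry. Hence

$$\mathcal S(\rho)_{AB}=\sum_{i,j}K_{ji}A_i\rho_{AB}B_j^\dagger=\operatorname{Tr}_{R_B}\big[(I\otimes K)V_A\rho_{AB}V_B^\dagger\big]\tag{2}$$

for a unique contraction $K:R_A\to R_B$. Following Åberg [3], we call $K$ the *gluing matrix*. The complementary channel of $\mathcal A$ is $\widehat{\mathcal A}(\rho)=\operatorname{Tr}_A[V_A\rho V_A^\dagger]$, and $\widehat{\mathcal B}$ is defined likewise.

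We will use Choi's criterion [10]. A channel with linearly independent Kraus operators $C_i$ is an extreme point of the set of channels if and only if the products $C_k^\dagger C_i$ are linearly independent. Such a channel is called *extreme*.

### B. Stationary and routed environments

**Definition 2.** A *realisation* of $\mathcal S$ consists of environments $E_1,\dots,E_N$ in a joint state $\sigma$, a system $G$ in a pure state $|0\rangle$, Hamiltonians $H_j$ on $M_j\otimes E_j\otimes G$, and a time $T$, such that

$$\mathcal S(\rho)=\operatorname{Tr}_{E_1\cdots E_NG}\big[U(\rho\otimes\sigma\otimes|0\rangle\langle0|)U^\dagger\big],\qquad U=\bigoplus_jU_j.\tag{3}$$

Here $U_j=e^{-iH_jT/\hbar}$ acts as the identity on $E_k$ for $k\neq j$. The number $q=\dim G$ is the *routed dimension*. The realisation is *stationary* if $q=1$, and *classically correlated* if $\sigma$ is fully separable.

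Only $G$ has to accompany the particle. The realisation in [5, Theorem 1] is the case where all $E_j$ are trivial. Stationary realisations are the spatially correlated channels of Ref. [5]. For two paths, we call the local environments $E$ and $F$.

### C. Visibility

For $v\in[0,1]$, let $\mathcal S_v$ be the channel $\mathcal S$ followed by a partial dephasing of the path:

$$\mathcal S_v(\rho)_{jj}=\mathcal S(\rho)_{jj},\qquad \mathcal S_v(\rho)_{jk}=v\,\mathcal S(\rho)_{jk}\quad(j\ne k).$$

If $\mathcal S$ is a superposition, then $\mathcal S_v$ is a superposition of the same channels. It produces the same interference patterns, with their contrast multiplied by the *visibility* $v$.

**Definition 3.** The *visibility threshold* $v_*(\mathcal S)$ of a superposition is the supremum of the values $v\in[0,1]$ for which $\mathcal S_v$ has a stationary realisation.

These values form an interval containing $0$, by Lemma 2 in Appendix A.

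## III. Superposition of two channels

### A. The realisation theorem

**Theorem 1.** *Let $\mathcal A$ and $\mathcal B$ be channels on systems of dimensions $d_A$ and $d_B$, and set*

$$d=\min\{d_A,d_B\},\qquad q_0=\Big\lfloor\sqrt{d_A^2+d_B^2}\Big\rfloor.$$

*For a channel $\mathcal S$ on $A\oplus B$, the following are equivalent:*

1. *$\mathcal S$ is a superposition of $\mathcal A$ and $\mathcal B$.*
2. *For every integer $q\ge1$ and $v=\min\{1,q/q_0\}$, the channel $\mathcal S_v$ has a classically correlated realisation of routed dimension $q$ that induces $\mathcal A$ and $\mathcal B$ on the two paths.*
3. *For every $0\le v<1/d$, the channel $\mathcal S_v$ has a stationary realisation that induces $\mathcal A$ and $\mathcal B$ on the two paths.*

*Moreover, for all $d_A,d_B$ there is a superposition for which every realisation of $\mathcal S_v$ with routed dimension $q$ satisfies $v\le q/d$. In particular, the minimum over all superpositions on $A\oplus B$ is*

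$$\min_{\mathcal S}v_*(\mathcal S)=\frac1{\min\{d_A,d_B\}}.$$

The proof is in Appendix B. The realisation of Ref. [5] follows from Condition 2 by taking $q=q_0$, purifying $\sigma$, and treating all environments as one. The construction in Ref. [5] routes a system of dimension up to $d_A^2+d_B^2$, so the saving is quadratic. For $d_A=d_B$, the theorem also determines the worst-case trade-off between visibility and routed dimension within a factor $\sqrt2$.

Condition 2 is a short consequence of Choi's criterion. The main content is Condition 3, which rests on the two results of the next subsection.

### B. Moving the environment without signalling

Suppose that the record $R_A$, produced on path $A$, is to appear in the region of path $B$. Whatever appears there must on average be independent of the input. This motivates the following definition.

**Definition 4.** A value $v\in[0,1]$ is *admissible* for a superposition with gluing matrix $K$ if there is a channel $\Theta$ from $R_A$ to $R_B$ such that

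$$\Theta\circ\widehat{\mathcal A}\ \text{ is constant},\qquad \Theta\ge v^2K\cdot K^\dagger.\tag{4}$$

**Proposition 1.** *If $v$ is admissible, then $\mathcal S_{(1-1/L)v}$ has a stationary realisation for every integer $L\geq 1$.*

The construction uses entanglement embezzlement [11], in the form introduced by Leung, Toner and Watrous [12], to conceal whether a shared entangled state has been consumed. Admissible values are supplied by the following lemma.

**Lemma 1 (Erasure).** *Let $\mathcal N$ be a channel with output system $R$, and let $D$ be its rank as a linear map. There is a channel $\Theta$ on $R$ such that $\Theta\circ\mathcal N$ is constant and $\Theta\ge\mathrm{id}/D$.*

For the identity channel, one can take $\Theta$ to be the quantum one-time pad. The point of the lemma is that the probability $1/D$ does not depend on $\dim R$, although $\Theta$ has access only to $R$. It is a completely positive analogue of the Minkowski–Radon bound on the asymmetry of a convex body.

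The matrix elements of $\widehat{\mathcal A}(\rho)$ are $\operatorname{Tr}[A_k^\dagger A_i\rho]$. Hence $\widehat{\mathcal A}$ has rank

$$D_A=\dim\operatorname{span}\{A_k^\dagger A_i\}\le d_A^2.$$

Apply Lemma 1 to $\widehat{\mathcal A}$, and follow the resulting channel by any channel having $K$ as a Kraus operator. This shows that $1/\sqrt{D_A}$ is admissible. Proposition 1, together with the same argument for $B$, gives

$$v_*(\mathcal S)\ge\frac1{\sqrt{\min\{D_A,D_B\}}}\ge\frac1d.\tag{5}$$

### C. Extreme channels

When one channel is extreme, the above construction is optimal for every individual superposition.

**Theorem 2.** *Let $\mathcal S$ be a superposition of $\mathcal A$ and $\mathcal B$, with gluing matrix $K$.*

1. *If $\mathcal B$ is extreme, then $v_*(\mathcal S)$ is the largest admissible value.*
2. *If both channels are extreme, then $\mathcal S_v$ has a stationary realisation if and only if $v\|K\|_1\le1$. In that case the realisation can be chosen classically correlated.*

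The proof is in Appendix C. The constraints (4) are semidefinite constraints on $\Theta$ and $v^2$, so the first part expresses $v_*(\mathcal S)^2$ as a semidefinite program.

The second part completes Åberg's classification [3] for extreme channels. A common environment produces all contractions $K$, and independent environments produce those of rank at most one. Stationary correlated environments produce exactly the unit ball of the trace norm.

### D. Examples

*1. The same extreme channel on both paths.* Let $\mathcal A$ be extreme, with $r$ linearly independent Kraus operators. The superposition with Kraus operators $A_i\oplus A_i$ applies $\mathcal A$ to the message and leaves the path untouched. Here $K=I_r$, so $v_*=1/r$.

For a pure erasure channel the threshold is $1/d$, and for any non-trivial amplitude damping channel it is $1/2$. This makes the impossibility result of [5, Proposition 1] quantitative and extends it to all non-unitary extreme channels.

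*2. Dephasing on one path and erasure on the other.* Take the Kraus operators $|i\rangle\langle i|\oplus|b\rangle\langle i|$, for $i=1,\dots,d$ and a unit vector $|b\rangle$. Then $D_A=d$, and Eq. (5) gives $v_*\ge1/\sqrt d$.

Conversely, Eq. (4) requires a single state $\Theta(|i\rangle\langle i|)$ to dominate $v^2|i\rangle\langle i|$ for every $i$, whence $dv^2\le1$. Since the erasure channel is extreme, $v_*=1/\sqrt d$.

### E. General channels

One might hope to extend the criterion of Theorem 2 to all pairs of channels. No computable criterion of this kind exists, even an approximate one.

**Theorem 3.** *Fix $C\ge1$. No algorithm, given a superposition $\mathcal S$ of two channels of arbitrary finite dimension, with Choi matrix entries in $\mathbb Q+i\mathbb Q$, always returns a rational number between $v_*(\mathcal S)/C$ and $v_*(\mathcal S)$.*

The proof, in Appendix D, is a reduction from $\mathrm{MIP}^*=\mathrm{RE}$ [13] with parallel repetition [14]. Its new ingredient is that prescribing the channels on the two paths can force the environments to play a nonlocal game, although only one particle is sent.

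## IV. Superposition of many channels

Proposition 1 uses a special feature of two paths: a region that does not receive the particle knows where the particle is. For more paths we use a different construction, which needs no entanglement.

**Theorem 4.** *Let $N\ge2$ and $d\ge1$.*

1. *For every superposition $\mathcal S$ of $N$ channels on systems of dimension at most $d$, the channel $\mathcal S_v$ has a stationary, classically correlated realisation whenever*
$$0\le v\le\Big(\sqrt d+6\sqrt{\ln(Nd)}\Big)^{-2}.$$
2. *There is a superposition of $N$ channels on $d$-dimensional systems with*
$$v_*(\mathcal S)\le\min\Big\{\frac1d,\ \frac{110}{\ln N}\Big\}.$$

The proof is in Appendix E. The worst-case threshold is thus $1/(d+\ln N)$ up to universal constants. If $d\to\infty$ with $\ln N=o(d)$, it is $(1+o(1))/d$. In this regime, classical correlations among all $N$ regions asymptotically match the worst-case performance of entanglement between two.

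For $d=1$, the logarithm reflects the known growth of the Grothendieck constant of the complete graph [15, 16], and our use of random rounding is inspired by that setting. For $d>1$, the rounding must also reproduce all $N$ channels exactly.

## V. Conclusions

Every finite-dimensional superposition of channels can be realised without routing the environment, at a visibility that depends only on the dimensions and the number of paths. We found the exact worst-case threshold for two paths and its order for any number of paths.

Three questions remain open. Our general construction approaches $1/d$, and we do not know whether finite-dimensional environments always attain it. We also do not know whether entanglement is needed for this exact constant. Finally, for $q>1$ the bounds $q/q_0$ and $q/d$ leave a gap, which can be large when the two dimensions are very different.

## Appendix A: Elementary constructions

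The two lemmas in this Appendix collect standard facts. Part (c) below is the superposition of independent channels [1, 3, 5].

**Lemma 2.**

*(a) Let $X_j:M_j\otimes E_j\to M_j\otimes E_j'\otimes G$ and $W_j:E_j\to E'_j$ be isometries. Start the environments in a state $\sigma$. Coherently apply $X_j$ in the region visited by the particle and $W_k$ in every other region, and discard the environments and $G$. The resulting channel has a realisation of routed dimension $\dim G$, which is classically correlated if $\sigma$ is fully separable.*

*(b) The channels having a realisation of a given routed dimension form a convex set. The same holds for classically correlated realisations.*

*(c) Suppose the channels $\mathcal A^{(j)}$ satisfy $\mathcal A^{(j)}\ge F_j\cdot F_j^\dagger$. Then the map with diagonal blocks $\mathcal A^{(j)}(\rho_{jj})$ and off-diagonal blocks $F_j\rho_{jk}F_k^\dagger$ has a stationary realisation with a product state $\sigma$.*

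*(d) Every $K$ with $\|K\|_1\le1$ defines, through Eq. (2), a superposition with a stationary, classically correlated realisation.*

**Proof.** (a) The maps $X_j$ and $I\otimes W_j\otimes|0\rangle_G$ are isometries between the same finite-dimensional spaces. Hence $X_j=U_j(I\otimes W_j\otimes|0\rangle)$ for a unitary $U_j$, and every such unitary is generated by a Hamiltonian. Use these unitaries with the initial state $(\bigotimes_jW_j)\sigma(\bigotimes_jW_j)^\dagger$.

(b) Embed the environments in common spaces. Give each region a copy of a classical label selecting the realisation, and control $U_j$ on that copy.

(c) Choose a Kraus representation of $\mathcal A^{(j)}$ whose zeroth element is $F_j$. Apply (a) with trivial $E_j$ and $G$, with $X_j$ the corresponding Stinespring isometry, and with $W_j=|0\rangle$.

(d) By the singular value decomposition, $K$ is a convex combination of $0$ and of operators $|y\rangle\langle x|$ with unit vectors $x,y$. For the latter, apply (c) with $F_A=\sum_i\bar x_iA_i$ and $F_B=\sum_j\bar y_jB_j$. For $0$, take $F_A=F_B=0$. Conclude by (b). ∎

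**Lemma 3.** *Let $J:P\to Q\otimes R$ be an isometry with $\operatorname{Tr}_Q[JXJ^\dagger]=\operatorname{Tr}[X]\Lambda$ for all $X$. Let $\varphi\in R'\otimes R$ purify $\Lambda$, with $\dim R'=\operatorname{rank}\Lambda$. There is an isometry $Y:P\otimes R'\to Q$ such that $J\psi=(Y\otimes I_R)(\psi\otimes\varphi)$ for all $\psi$.*

**Proof.** Write $\varphi=\sum_k\sqrt{\lambda_k}|k\rangle|k\rangle$ in Schmidt form, and set

$$Y(\psi\otimes|k\rangle)=\lambda_k^{-1/2}(I_Q\otimes\langle k|)J\psi.$$

The hypothesis, applied to $X=|\psi\rangle\langle\psi'|$, shows that $Y$ preserves inner products. It also shows that the range of $J$ lies in $Q\otimes\operatorname{supp}\Lambda$, which gives the stated identity. ∎

## Appendix B: Proof of Theorem 1

We first prove the two ingredients of Eq. (5).

**Proof of Lemma 1.** For $D=1$, take $\Theta=\mathrm{id}$. Assume $D\geq 2$. Since $\mathcal N$ preserves the trace and the adjoint, the image of the traceless operators has a basis of $D-1$ traceless Hermitian operators $W_\alpha$. We need a channel of the form

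$$\Theta=\frac{\mathrm{id}+(D-1)\Theta'}D,\qquad\Theta'\text{ a channel on }R,\tag{B1}$$

such that $\Theta(W_\alpha)=0$ for all $\alpha$.

Suppose there is none. The tuples $(\Theta(W_\alpha))_\alpha$ form a compact convex set that misses zero. Hence there are Hermitian operators $Y_\alpha$ such that $\sum_\alpha\operatorname{Tr}[Y_\alpha\Theta(W_\alpha)]>0$ for all $\Theta$ of the form (B1). Define

$$\Psi(X)=\sum_\alpha\operatorname{Tr}[Y_\alpha X]\,W_\alpha,$$

and write $\operatorname{tr}$ for the trace of a linear map on the space of operators. The inequality becomes

$$\operatorname{tr}\Psi+(D-1)\operatorname{tr}(\Psi\circ\Theta')>0\qquad\text{for every channel }\Theta'.\tag{B2}$$

Introduce the Choi matrices

$$C=\sum_{i,j}|i\rangle\langle j|\otimes\Theta'(|i\rangle\langle j|),\qquad P=\sum_{k,l}\Psi(|k\rangle\langle l|)\otimes|k\rangle\langle l|.$$

Then $\operatorname{tr}(\Psi\circ\Theta')=\operatorname{Tr}[CP^T]$. The constraints $C\ge0$ and $\operatorname{Tr}_2C=I$ define a compact set and are strictly feasible. Semidefinite duality gives

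$$\min_{\Theta'}\operatorname{tr}(\Psi\circ\Theta')=-t,\qquad t=\min\{\operatorname{Tr}Z:\ P+Z\otimes I\ge0\},$$

with both minima attained. Thus (B2) implies $\operatorname{tr}\Psi>(D-1)t$.

For an optimal $Z$, the map $\widetilde\Psi(X)=\Psi(X)+\operatorname{Tr}[X]Z$ is completely positive and has rank at most $D$. Since the $W_\alpha$ are traceless, $\operatorname{Tr}\widetilde\Psi(X)=t\operatorname{Tr}X$. Therefore $t\ge0$, and either $\widetilde\Psi=0$ or $\widetilde\Psi/t$ is a channel.

The eigenvalues of a channel have modulus at most one. A map of rank at most $D$ has at most $D$ non-zero eigenvalues, counted with algebraic multiplicity. In both cases we obtain

$$\operatorname{tr}\Psi+t=\operatorname{tr}\widetilde\Psi\le Dt.$$

This contradicts $\operatorname{tr}\Psi>(D-1)t$. ∎

**Proof of Proposition 1.** By Eq. (4), $\Theta$ has Kraus operators $\Theta_l$ with $\Theta_0=vK$. Set $J=\sum_l\Theta_l\otimes|l\rangle_C$. The isometry $(I\otimes J)V_A$ has a constant marginal on $R_B$. Lemma 3 provides a unit vector $\varphi\in R'\otimes R_B$ and an isometry $Y:A\otimes R'\to A\otimes C$ with

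$$(Y\otimes I_{R_B})(\psi\otimes\varphi)=(I\otimes J)V_A\psi.$$

Give the first region $L$ cells, each with space $R'\oplus\mathbb C|\bot\rangle$. Give the second region $L$ cells, each with space $R_B\oplus\mathbb C|\bot\rangle$. Pairing the cells, define the orthonormal vectors $\Phi_n=\varphi^{\otimes n}\otimes|\bot\bot\rangle^{\otimes(L-n)}$ for $n=0,\dots,L$, and set

$$\Phi=\frac1{\sqrt L}\sum_{n=1}^L\Phi_n,\qquad\Phi'=\frac1{\sqrt L}\sum_{n=0}^{L-1}\Phi_n.$$

Then $\langle\Phi|\Phi'\rangle=1-1/L$.

Let $E$ and $F$ be the subspaces of the two rows of cells in which the first cell is orthogonal to $|\bot\rangle$. Note that $\Phi\in E\otimes F$. Let $\Sigma_E$ move the content of the first cell to a separate register $R'$, shift the other cells forward, and put $|\bot\rangle$ in the last cell. Define $\Sigma_F$ likewise, with a separate register $R_B$. These are local isometries, and

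$$(\Sigma_E\otimes\Sigma_F)\Phi=\varphi\otimes\Phi'.$$

Apply Lemma 2(a) with the initial state $\Phi$, trivial $G$, and the following operations.

| Region | Particle present | Particle absent |
|---|---|---|
| $A$ | apply $\Sigma_E$, then $Y$ | append $\lvert0\rangle_C$ |
| $B$ | apply $V_B$ | apply $\Sigma_F$ |

In both branches, the first region ends with $C$ and its cells, and the second ends with $R_B$ and its cells. Vectors $\psi\in A$ and $\chi\in B$ are mapped to

$$(I\otimes J)V_A\psi\otimes\Phi'\qquad\text{and}\qquad V_B\chi\otimes|0\rangle_C\otimes\Phi,$$

respectively. Discarding the environments gives exactly $\mathcal A$ and $\mathcal B$ on the diagonal. Since $\langle0|_CJ=vK$, the off-diagonal block is that of Eq. (2) multiplied by $(1-1/L)v$. ∎

**Proof of Theorem 1.**

$1\Rightarrow3$. This is Eq. (5), together with the fact that the realisable visibilities form an interval containing $0$.

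$1\Rightarrow2$. Write $\mathcal S$ as a finite mixture of extreme channels. Up to scale, their Kraus operators are Kraus operators of $\mathcal S$, so they are block diagonal. Block-diagonal operators form a space of dimension $d_A^2+d_B^2$. By Choi's criterion, each component has a representation with at most $q_0$ Kraus operators.

By Lemma 2(b), it suffices to treat one component. Let its Kraus operators be $A'_i\oplus B'_i$ for $i=1,\dots,q_0$, padded with zeros if necessary. We may assume $q\le q_0$, since additional levels of $G$ can be left unused.

Choose a subset $\mathsf I\subseteq\{1,\dots,q_0\}$ of size $q$, label a basis of $G$ by $\mathsf I$, and fix a unit vector $\gamma\in G$. In Lemma 2(a), take trivial initial environments, $W_A=|0\rangle_{E'}$, and

$$X_A=\sum_{i\in\mathsf I}A'_i\otimes|0\rangle_{E'}\otimes|i\rangle_G+\sum_{i\notin\mathsf I}A'_i\otimes|i\rangle_{E'}\otimes|\gamma\rangle_G,$$

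where $E'$ has orthonormal basis $|0\rangle,\dots,|q_0\rangle$. Define $W_B$ and $X_B$ in the same way. The diagonal blocks are unchanged, and the off-diagonal block is $\sum_{i\in\mathsf I}A'_i\rho_{AB}B_i'^\dagger$. Averaging over $\mathsf I$ gives visibility $q/q_0$.

$2\Rightarrow1$ and $3\Rightarrow1$. Either condition implies that $\mathcal S_v$ is a superposition of $\mathcal A$ and $\mathcal B$ for some $v>0$. The dephasing is then an invertible linear map that fixes block-diagonal operators. Hence $\mathcal S$ agrees with $\mathcal S_v$ on states supported in $A$ or in $B$.

*Optimality.* We use the erasure example of Ref. [5] and a row–column estimate of the kind used in Ref. [9]. Fix unit vectors $a\in A$ and $b\in B$. Let $\mathcal S$ have Kraus operators $|a\rangle\langle i|_A\oplus|b\rangle\langle i|_B$ for $i=1,\dots,\max\{d_A,d_B\}$, where a summand is zero if $i$ exceeds the relevant dimension. Then

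$$\langle a|\,\mathcal S_v\big(|i\rangle_A\langle i|_B\big)\,|b\rangle=v\qquad(i\le d).$$

Given a realisation of $\mathcal S_v$ and an orthonormal basis $\{|\alpha\rangle\}$ of $G$, define operators on $E$ and $F$ by

$$x_{\alpha i}=\langle a,\alpha|U_A|i,0\rangle,\qquad y_{\alpha i}=\langle b,\alpha|U_B|i,0\rangle.$$

Unitarity gives $\sum_ix_{\alpha i}x_{\alpha i}^\dagger\le I$ and $\sum_iy_{\alpha i}y_{\alpha i}^\dagger\le I$. Thus $\sum_{i\le d}(x_{\alpha i}\otimes I)(I\otimes y_{\alpha i})^\dagger$ is the product of a contractive row and a contractive column, and has norm at most one. Equation (3) now yields

$$vd=\sum_{\alpha}\operatorname{Tr}\Big[\sigma\sum_{i\le d}x_{\alpha i}\otimes y_{\alpha i}^\dagger\Big]\le q.\qquad∎$$

## Appendix C: Proof of Theorem 2

*Part 1.* The admissible values form a compact set. By Proposition 1, it suffices to show that $v$ is admissible whenever $\mathcal S_v$ has a stationary realisation.

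Adding a purifying system to $E$, we may assume $\sigma=|\Phi\rangle\langle\Phi|$. Since $V_A$ and $V_B$ are minimal dilations, there are isometries $J_A:R_A\to E\otimes F$ and $J_B:R_B\to E\otimes F$ with

$$U_A(\psi\otimes\Phi)=(I\otimes J_A)V_A\psi,\qquad U_B(\chi\otimes\Phi)=(I\otimes J_B)V_B\chi.$$

Comparison with Eq. (2) gives $J_B^\dagger J_A=vK$.

Define $\mathcal T(X)=\operatorname{Tr}_E[J_AXJ_A^\dagger]$. Because $U_A$ does not act on $F$, the channel $\mathcal T\circ\widehat{\mathcal A}$ is constant. For the same reason,

$$\operatorname{Tr}_F\big[J_B\widehat{\mathcal B}(\rho)J_B^\dagger\big]=\operatorname{Tr}[\rho]\,\sigma_E.$$

By Choi's criterion, $\widehat{\mathcal B}$ is surjective as a linear map. Hence $\operatorname{Tr}_F[J_BXJ_B^\dagger]=\operatorname{Tr}[X]\sigma_E$ for all operators $X$ on $R_B$.

Let $F_0=\operatorname{supp}\sigma_F$. Lemma 3, with the purification $\Phi\in E\otimes F_0$, gives an isometry $Y:R_B\otimes F_0\to F$ such that

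$$J_B\xi=(I_E\otimes Y)(\xi\otimes\Phi).$$

The map $\operatorname{Tr}_{F_0}[Y^\dagger\cdot Y]$ is completely positive and trace non-increasing, so it is dominated by a channel $\mathcal D$ from $F$ to $R_B$. Set $\Theta=\mathcal D\circ\mathcal T$. Then $\Theta\circ\widehat{\mathcal A}$ is constant, and

$$\Theta\ \ge\ \operatorname{Tr}_{EF_0}\big[Y^\dagger J_A\cdot J_A^\dagger Y\big]\ \ge\ \langle\Phi|Y^\dagger J_A\cdot J_A^\dagger Y|\Phi\rangle=v^2K\cdot K^\dagger.$$

The last step uses $\langle\Phi|Y^\dagger=J_B^\dagger$. Thus $v$ is admissible.

*Part 2.* Sufficiency is Lemma 2(d). Conversely, a stationary realisation gives a channel $\Theta$ satisfying Eq. (4), as just shown. Since $\widehat{\mathcal A}$ is now surjective, $\Theta(X)=\operatorname{Tr}[X]\Lambda$ for a state $\Lambda$. In terms of Choi matrices,

$$\Lambda\otimes I\ge v^2|K\rangle\!\rangle\langle\!\langle K|,\qquad|K\rangle\!\rangle=\sum_iK|i\rangle\otimes|i\rangle.$$

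Let $K=O|K|$ be the polar decomposition. Taking the expectation in $|O\rangle\!\rangle$ gives $v^2\|K\|_1^2\le\operatorname{Tr}[O^\dagger\Lambda O]\le1$. ∎

## Appendix D: Proof of Theorem 3

A two-player game with $n$ questions and $m$ answers per player is described by rational weights $w_{xa,yb}\ge0$. The weight is the probability of the questions $x,y$ if the answers $a,b$ win, and is zero otherwise. The entangled value is

$$\omega=\sup\sum_{x,a,y,b}w_{xa,yb}\langle\Phi|P_{xa}\otimes P'_{yb}|\Phi\rangle,$$

over finite-dimensional states and measurements. It is unchanged if the measurements are required to be projective, or allowed to be subnormalised.

We use two results.

- There is a computable map from Turing machines to games such that $\omega=1$ if the machine halts and $\omega\le1/2$ otherwise [13].
- If a game with $s$-bit answers has value $1-\epsilon<1$, then its $k$-fold parallel repetition, $k\ge2$, has value at most $c\,s\log k/(\epsilon^{17}k^{1/4})$, where $c$ is universal [14].

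Together they imply that no algorithm distinguishes $\omega=1$ from $\omega\le1/(4C)$.

*Step 1: a family of superpositions.* On $(\mathbb C^3)^{\otimes m}$, let $Q_a$ be the cyclic shift of the $a$-th factor. The operators $I$ and $Q_a^\dagger Q_{a'}$, for ordered pairs $a\ne a'$, represent distinct elements of $\mathbb Z_3^m$ and are linearly independent. On $A\simeq B\simeq\mathbb C^n\otimes(\mathbb C^3)^{\otimes m}$, define the linearly independent operators

$$T_{xa}=|x\rangle\langle x|\otimes Q_a.$$

Consider Hermitian matrices $\Gamma$ with $nm\times nm$ blocks $\Gamma^{jk}$, where $j,k\in\{A,B\}$. Let $\mathsf H$ be the affine space of those for which $(\Gamma^{jj}_{xa,xa'})_{a,a'}$ is diagonal with unit trace, for every $j$ and $x$. Each positive semidefinite $\Gamma\in\mathsf H$ defines a superposition

$$\mathcal S^\Gamma(\rho)_{jk}=\sum_{x,a,y,b}\Gamma^{jk}_{xa,yb}\,T_{xa}\rho_{jk}T_{yb}^\dagger,$$

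and this superposition determines $\Gamma$. Call $\Gamma$ stationary if $\mathcal S^\Gamma$ has a stationary realisation. Set

$$f(\Gamma)=\operatorname{Re}\sum_{x,a,y,b} w_{xa,yb}\Gamma^{AB}_{xa,yb}.$$

*Step 2: on stationary matrices, $|f|\le\omega$ and $\sup f=\omega$.* Given a projective strategy, use the environment state $\Phi$ and the unitaries

$$U_A=\sum_{x,a} T_{xa}\otimes P_{xa},\qquad U_B=\sum_{y,b} T_{yb}\otimes P'_{yb}.$$

They realise a matrix $\Gamma\in\mathsf H$ for which $f(\Gamma)$ is the winning probability.

Conversely, take a stationary realisation of $\mathcal S^\Gamma$, with pure environment state $\Phi=\sum_k\sqrt{\lambda_k}|e_k\rangle|f_k\rangle$, $\lambda_k>0$. As $e$ runs over an orthonormal basis of $E$, the operators $\sqrt{\lambda_k}\langle e|U_A|e_k\rangle$ are Kraus operators of the channel on path $A$. They therefore lie in the span of the $T_{xa}$. With $\Pi=\sum_k|e_k\rangle\langle e_k|$, we can write

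$$U_A(I\otimes\Pi)=\sum_{x,a}T_{xa}\otimes s_{xa}.$$

Unitarity and the linear independence in Step 1 imply, for each $x$,

$$\sum_as_{xa}^\dagger s_{xa}=\Pi,\qquad s_{xa}^\dagger s_{xa'}=0\quad(a\ne a').$$

In the polar decompositions $s_{xa}=u_{xa}|s_{xa}|$, the partial isometries with fixed $x$ thus have orthogonal ranges. Both $\{|s_{xa}|^2\}_a$ and $\{u_{xa}u_{xa}^\dagger\}_a$ are subnormalised measurements.

Define $t_{yb}=u'_{yb}|t_{yb}|$ on $F$ in the same way. Then

$$\Gamma^{AB}_{xa,yb}=\langle\Phi|s_{xa}\otimes t_{yb}^\dagger|\Phi\rangle=\Big\langle\big(u_{xa}^\dagger\otimes|t_{yb}|\big)\Phi,\ \big(|s_{xa}|\otimes u_{yb}'^\dagger\big)\Phi\Big\rangle.$$

The Cauchy–Schwarz inequality gives

$$|f(\Gamma)|^2\le\Big(\sum w_{xa,yb}\big\langle u_{xa}u_{xa}^\dagger\otimes|t_{yb}|^2\big\rangle_\Phi\Big)\Big(\sum w_{xa,yb}\big\langle|s_{xa}|^2\otimes u'_{yb}u_{yb}'^\dagger\big\rangle_\Phi\Big)\le\omega^2.$$

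*Step 3: a ball of stationary matrices.* Let $\Gamma_0=I/m$ and $\eta=1/(2nm^2)$. Every $\Gamma\in\mathsf H$ with $\|\Gamma-\Gamma_0\|_\infty\le\eta$ is the average of two stationary matrices, and is therefore stationary.

The first is $2(\Gamma^{AA}\oplus\Gamma^{BB})-\Gamma_0$. It is positive semidefinite and has no off-diagonal block, so Lemma 2(c) applies. The second has diagonal blocks $I/m$ and off-diagonal block $2\Gamma^{AB}$. Its gluing matrix has trace norm $2m\|\Gamma^{AB}\|_1\le2m\cdot nm\,\eta=1$, so Lemma 2(d) applies.

*Step 4: the reduction.* The positive semidefinite part of $\mathsf H$ is bounded. Compute a finite rational grid in $\mathsf H$ that approximates it within $\eta/4$ in operator norm, and let $\mathsf G$ be the set of positive semidefinite grid points. Suppose an algorithm returns estimates $\tilde v(\Gamma)$ as in the theorem, and compute

$$\tilde\omega=\max_{\Gamma\in\mathsf G}\tilde v(\Gamma)f(\Gamma).$$

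Dephasing multiplies $f$ by $v$, so Step 2 gives $\tilde\omega\le\omega$.

If $\Gamma$ is stationary, a grid point within $\eta/4$ of $\frac34\Gamma+\frac14\Gamma_0$ has the form $\frac34\Gamma+\frac14\Gamma'$, with $\Gamma'$ in the ball of Step 3. This point is stationary, so it belongs to $\mathsf G$ and has $v_*=1$. Its value of $f$ is at least $\frac34f(\Gamma)-\frac14\omega$. Taking the supremum over stationary $\Gamma$ gives

$$\frac{\omega}{2C}\le\tilde\omega\le\omega.$$

This distinguishes $\omega=1$ from $\omega\le1/(4C)$, a contradiction. ∎

## Appendix E: Proof of Theorem 4

### 1. The construction

Use Eq. (1), with $i=1,\dots,r$. For a Hermitian $r\times r$ matrix $\Gamma$, define

$$\mathcal A^{(j)}_\Gamma(\rho)=\sum_{i,l}\Gamma_{il}A_i^{(j)}\rho A_l^{(j)\dagger},\qquad L_j(\Gamma)=\sum_{i,l}\Gamma_{il}A_l^{(j)\dagger}A_i^{(j)}.$$

The map $\mathcal A^{(j)}_\Gamma$ is a channel whenever $\Gamma\ge0$ and $L_j(\Gamma)=I$. Also, $\mathcal A^{(j)}_I=\mathcal A^{(j)}$ and $L_j(I)=I$.

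In the real Hilbert–Schmidt space of Hermitian matrices, let $\Pi_j$ be the orthogonal projection onto $(\ker L_j)^\perp$. Its rank is at most $d^2$.

Let $g\in\mathbb C^r$ be a standard complex Gaussian vector, so that $\mathbb E\,gg^\dagger=I$. For Hermitian $W$, the variance of $g^\dagger Wg$ is $\|W\|_2^2$. Summing over an orthonormal basis of the range of $\Pi_j$ gives

$$\mathbb E\|\Pi_j(gg^\dagger-I)\|_2^2\le d^2.$$

By Markov's inequality, the closed set

$$\Omega_j=\big\{a\in\mathbb C^r:\ \|\Pi_j(aa^\dagger-I)\|_2\le d+1\big\}$$

has probability at least $1-d^2/(d+1)^2\ge1/(d+1)$.

Write $g=a_j+b_j$, where $a_j$ is a measurably chosen nearest point of $\Omega_j$. Maurey's inequality [17] states that a standard real Gaussian vector $x$ and a measurable set $\Omega$ satisfy

$$\mathbb E\,e^{\operatorname{dist}(x,\Omega)^2/4}\le\frac1{\Pr[x\in\Omega]}.$$

Applied to $\sqrt2g$, it gives $\mathbb E\,e^{|b_j|^2/2}\le d+1$. For $\tau=\max_j|b_j|^2$, Jensen's inequality then yields

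$$\mathbb E\tau\le s^2,\qquad s:=\sqrt{2\ln\big(N(d+1)\big)}.$$

Bessel's inequality gives $\|\mathbb E\,b_jg^\dagger\|_2\le s$. Also $\|\mathbb E\,b_jb_j^\dagger\|_2\le s^2$. Expanding $a_j=g-b_j$, we obtain

$$\|\mathbb E\,a_ja_j^\dagger-I\|_2\le2s+s^2.\tag{E1}$$

Now define

$$Z_j=a_ja_j^\dagger-\Pi_j(a_ja_j^\dagger-I)+(d+1)I=(d+2)I+(\mathrm{id}-\Pi_j)(a_ja_j^\dagger-I).$$

The first expression shows that $Z_j\ge a_ja_j^\dagger$. The second shows that $L_j(Z_j)=(d+2)I$ and, by (E1), that

$$\mathbb EZ_j\le hI,\qquad h:=d+1+(1+s)^2.$$

Put $\epsilon=s/\sqrt h$ and

$$\Gamma_j=(1+\epsilon)Z_j+(1+\epsilon^{-1})\tau I,\qquad c=(1+\epsilon)(d+2)+(1+\epsilon^{-1})\tau,\qquad\kappa=(\sqrt h+s)^2.$$

Since $gg^\dagger\le(1+\epsilon)a_ja_j^\dagger+(1+\epsilon^{-1})b_jb_j^\dagger$, we have

$$\Gamma_j\ge gg^\dagger,\qquad L_j(\Gamma_j)=cI,\qquad\mathbb E\Gamma_j\le\kappa I,\qquad\mathbb Ec<\kappa.\tag{E2}$$

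Note that $c$ depends on $g$ but not on $j$.

For each $g$, let $\mathcal S^g$ be the superposition in Lemma 2(c) with

$$\text{channels }\ \mathcal A^{(j)}_{\Gamma_j/c}\qquad\text{and operators }\ F_j=c^{-1/2}\sum_ig_iA_i^{(j)}.$$

Let $\mathcal S'$ be the superposition, with zero off-diagonal blocks, of the channels associated with the matrices $(\kappa I-\mathbb E\Gamma_j)/(\kappa-\mathbb Ec)$. By (E2), both are well defined and have stationary realisations with product environments.

Consider the mixture

$$\frac1\kappa\,\mathbb E[c\,\mathcal S^g]+\Big(1-\frac{\mathbb Ec}\kappa\Big)\mathcal S'.$$

Its diagonal blocks are $\mathcal A^{(j)}_I=\mathcal A^{(j)}$. Its off-diagonal blocks are those of Eq. (1) divided by $\kappa$, because $\mathbb E\,g_i\bar g_l=\delta_{il}$. The mixture is therefore $\mathcal S_{1/\kappa}$.

A bounded convex set in finite dimension contains the barycentre of every probability distribution on it. By Lemma 2(b), $\mathcal S_{1/\kappa}$ has a stationary, classically correlated realisation.

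Finally, $Nd\ge2$ implies $N(d+1)\le(Nd)^2$ and $\sqrt2\le2\sqrt{\ln(Nd)}$. Hence

$$\sqrt\kappa\le\sqrt{d+1}+1+2s\le\sqrt d+\sqrt2+4\sqrt{\ln(Nd)}\le\sqrt d+6\sqrt{\ln(Nd)}.$$

This proves Part 1.

### 2. The upper bounds

A stationary realisation restricts to a stationary realisation on any subset of the paths. Adding arbitrary paths to the erasure example of Appendix B therefore gives $v_*\le1/d$. It remains to find an example with $v_*\le110/\ln N$.

Let $n=\lfloor\ln N/\ln625\rfloor$. The bound is trivial for $n=0$, so assume $n\ge1$. Choose a $1/2$-net $u_1,\dots,u_p$ of the unit sphere of $\mathbb C^n$. The standard volume bound allows $p\le25^n$. The matrix $Q$ with rows $u_k^\dagger$ satisfies

$$\max_k|(Q\xi)_k|\ge|\xi|/2\qquad\text{for all }\xi\in\mathbb C^n.\tag{E3}$$

Label $p^2\le N$ of the paths by pairs $(k,l)$. On these paths, define a superposition of identity channels by $A_i^{(k,l)}=Q_{ki}I$, for $i=1,\dots,n$.

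Suppose $\mathcal S_v$ has a stationary realisation. Regard its unitaries $U_j$ as acting on separate factors of $\bigotimes_j(M_j\otimes E_j)$. They commute, so they can be measured jointly. Use the state $\sigma$ on the environments and the same fixed unit vector on every $M_j$. The outcomes $z_{k,l}$ have modulus one, and Eq. (3) gives

$$\mathbb E\,z_{k,l}\bar z_{k',l'}=v\,(QQ^\dagger)_{kk'}\qquad\text{for }(k,l)\ne(k',l').$$

The averages $\zeta_k=p^{-1}\sum_lz_{k,l}$ satisfy $|\zeta_k|\le1$ and

$$\mathbb E\,\zeta\zeta^\dagger=vQQ^\dagger+\frac{1-v}pI.$$

By (E3), $Q$ is injective. Write $\zeta=Q\xi+e$, where $\xi=(Q^\dagger Q)^{-1}Q^\dagger\zeta$ and $e$ is orthogonal to the range of $Q$. The last equation implies $\mathbb E|\xi|^2\ge vn$ and $\mathbb E|e|^2\le1$. By (E3) again, $|\xi|\le2(1+|e|)$. Therefore

$$vn\le4\,\mathbb E(1+|e|)^2\le16.$$

We conclude that

$$v_*\le\min\Big\{1,\frac{16}n\Big\}\le\frac{17}{n+1}\le\frac{17\ln625}{\ln N}<\frac{110}{\ln N}.$$

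Choosing whichever of the two examples gives the smaller bound proves Part 2. ∎
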